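# When Is Differential Privacy Asymptotically Free? A Recursive Clipping Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when asymptotically linear estimators, available only as black boxes, can be made differentially private without changing their first-order behavior. Suppose the linear approximation holds at a rate $r_n\to0$, which may be arbitrarily slow. Then every such estimator has an asymptotically equivalent $\varepsilon_n$-private version if and only if $r_{\lceil\varepsilon_nn\rceil}^2=o(\varepsilon_n)$. In particular, privacy at any fixed level is free, with no condition on the bias, moments, range, or smoothness of the estimator. Our mechanism satisfies pure differential privacy and makes fewer than $2n$ calls to the estimator. When no rate is assumed, the cost of privacy can be made arbitrarily small but cannot be removed: no private estimator of a mean obeys the classical central limit theorem at every distribution with finite variance. The positive results follow from a finite-sample bound that is optimal up to constants in the sample size, dimension, and privacy level.

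## 1 Introduction

We consider the cost of privacy for an arbitrary estimator $T=(T_m)_{m\ge1}$, where $T_m:\mathcal X^m\to\mathbb R^d$ is applied to independent observations $X_1,X_2,\dots$ from an unknown distribution $P$. The estimator is *asymptotically linear at $P$* if

$$
T_m=\theta+\frac1m\sum_{i=1}^m\varphi(X_i)+R_m,\qquad R_m=o_P(m^{-1/2}), \tag{1}
$$

where the target $\theta$ and the influence function $\varphi$ depend on $P$, with $\mathbb E\varphi=0$ and $\mathbb E\|\varphi\|^2<\infty$. Smooth empirical risk minimizers and debiased machine learning estimators have this form, as does every efficient regular estimator in a semiparametric model [26, Ch. 25].

A randomized map $M$ on $\mathcal X^n$ is *$(\varepsilon,\delta)$-private* if

$$\mathbb P(M(x)\in E)\le e^\varepsilon\,\mathbb P(M(\tilde x)\in E)+\delta$$

for all events $E$ and all samples $x,\tilde x$ that differ in one entry. It is *$\varepsilon$-private* if this holds with $\delta=0$ [15]. We call privacy *free* for $T$ on a model if there are private estimators $M_n$ such that

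$$
M_n-T_n=o_P(n^{-1/2}) \tag{2}
$$

at every $P$ in the model. Property (2) persists under contiguous alternatives, so $M_n$ inherits the limit law, regularity, and efficiency of $T_n$.

Smith [24] showed that a private estimator can match the Gaussian limit of $T$ when $T$ has bounded range, bias $O(1/n)$, and bounded standardized third moments. These conditions exclude estimators that have no mean. They also exclude semiparametric estimators whose bias is only slightly smaller than $n^{-1/2}$. This leaves the question of whether the expansion (1) is enough.

The answer depends on how quickly two negligible terms vanish. We say that (1) holds *with rate $r$* if

$$
\sqrt m\,\|R_m\|+\frac1{\sqrt m}\max_{i\le m}\|\varphi(X_i)\|=O_P(r_m). \tag{3}
$$

The constants implicit in (3) may depend on $P$ and are unknown to the mechanism. Our contributions are as follows.

(i) We prove that privacy at level $\varepsilon_n$ is free for all estimators with rate $r$ if and only if
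$$
r_{\lceil\varepsilon_nn\rceil}^2=o(\varepsilon_n). \tag{4}
$$
For fixed $\varepsilon$, every rate satisfies this condition.

(ii) With no rate, we show that for any $\varepsilon,\zeta>0$ one $\varepsilon$-private mechanism returns $T_n$ plus Laplace-type noise of scale $\zeta/\sqrt n$, with probability tending to one, wherever (1) holds.

(iii) We show that $\zeta$ cannot be replaced by zero, even for the sample mean. A private estimator that is efficient at every finitely supported distribution fails to be $\sqrt n$-consistent at some distribution with finite variance.

(iv) We give a finite-sample form of the positive results. Suppose $T_m$ is typically within $Km^{-a}$ of a linear statistic with corresponding tails, where $0<a<1$. Then a private estimator comes within $O(K(d/\varepsilon n)^a)$ of that statistic, and this order is optimal.

### Background and prior work

Smith's mechanism uses the sample-and-aggregate framework of Nissim, Raskhodnikova, and Smith [21], which privately averages estimates computed on $k$ disjoint blocks. In the usual analysis, the noise has order at least $1/(\varepsilon\sqrt{kn})$ and the block remainders have order $r_{n/k}\sqrt{k/n}$. For $r_m=m^{-\gamma}$, both are negligible only when $\varepsilon_n\gg n^{-\gamma/(1+2\gamma)}$. Condition (4) doubles this exponent.

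Other efficient private estimators use the structure of the problem. Examples include robust statistics and M-estimators [2, 9, 14] and U-statistics [8]. Private resampling methods for confidence sets appear in [7, 23].

A second line of work privately evaluates arbitrary functions. Cummings and Durfee [11] construct a low-sensitivity approximation by recursing over all subsets of the data. Linder, Raskhodnikova, Smith, and Steinke [20] give mechanisms whose error is the largest change in the function over all small sets of deletions, and Afzali, Ashtiani, and Smith [1] treat vector outputs. An expansion in probability does not control such worst-case changes, and these methods may evaluate the function on very many subsets. Steinke and Steinke [25] show that for unrestricted black boxes one must trade statistical efficiency against the number of evaluations. Brown et al. [6] obtain polynomial running time for monotone statistics. To our knowledge, no earlier result gives (2) under (3) alone or identifies the threshold (4).

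Our construction shares the idea of recursive projection with [11], but it uses only the nodes of a binary tree. Its accuracy comes from the cancellation of linear terms between a sample and its two halves. The same cancellation underlies the half-sample jackknife and the multilevel estimators of Blanchet and Glynn [5]. Our lower bounds use the rare-atom perturbations of Barber and Duchi [3] and Kamath, Singhal, and Ullman [19], and the packing argument of Hardt and Talwar [18]. In those works the hard distribution changes with $n$, while contribution (iii) concerns one fixed distribution.

**Notation.** Throughout, $\|\cdot\|$ is any norm on $\mathbb R^d$, taken to be the absolute value when $d=1$. We write $\Pi_\rho(v)=v\min\{1,\rho/\|v\|\}$ for radial clipping, with $\Pi_\rho(0)=0$. The *sensitivity* of a function on $\mathcal X^m$ is the largest change, in norm, caused by replacing one entry. The random vector $W$ has density proportional to $e^{-\|w\|}$ and is independent of everything else, so that $\mathbb E\|W\|=d$. All maps are measurable, and we set $T_m=0$ wherever the estimator is undefined.

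### Outline

Section 2 describes the mechanism. Section 3 gives its asymptotic guarantees, and Section 4 gives the matching impossibility results. Section 5 contains the finite-sample theorems on which Section 3 rests. The longer proofs are in the appendices.

## 2 Rates and Recursive Clipping

### 2.1 Rates of linear approximation

We impose a mild regularity condition on every sequence that we call a rate.

**Assumption A.** *The sequence $r_m>0$ is nonincreasing and tends to zero, and $m^\gamma r_m$ is nondecreasing for some $\gamma\in(0,1/2)$.*

At a single distribution, a rate always exists.

**Lemma 1.** *If $T$ is asymptotically linear at $P$, then (3) holds for some sequence $r$ that satisfies Assumption A with $\gamma=1/4$.*

*Proof.* For each $t>0$,
$$m\,\mathbb P(\|\varphi\|>t\sqrt m)\le t^{-2}\,\mathbb E\big[\|\varphi\|^2;\|\varphi\|>t\sqrt m\big]\to0.$$
This is the negligibility of the largest summand used in empirical likelihood expansions [13, 22]. Hence the left side $Z_m$ of (3) tends to zero in probability. Choose positive $s_m\to0$ with $\mathbb P(Z_m>s_m)\to0$, and let $r_m=\sup_\ell s_\ell\min\{1,(\ell/m)^{1/4}\}$. Then $r_m\ge s_m$, the sequence $r_m$ decreases to zero, and $m^{1/4}r_m$ is nondecreasing. ∎

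Assuming a rate for a model therefore means only that one sequence serves all of its distributions. By the same proof, this holds whenever the left side of (3) tends to zero in probability uniformly over the model.

### 2.2 The mechanism

Fix $a\in(0,1)$ and $K>0$. For $x\in\mathcal X^m$ with $m\ge2$, let $x'$ consist of the first $m'=\lfloor m/2\rfloor$ entries and $x''$ of the remaining $m''=\lceil m/2\rceil$. Both sizes lie in $[m/3,2m/3]$. Starting from $A_1=0$, define

$$
A_m(x)=\frac{m'}mV_{m'}(x')+\frac{m''}mV_{m''}(x''),\qquad
V_m(x)=A_m(x)+\Pi_{4Km^{-a}}\big(T_m(x)-A_m(x)\big). \tag{5}
$$

Each node of the tree averages its two children and then takes a bounded step toward the estimate computed on its own data. A linear statistic equals the weighted average of its values on the two halves. The step therefore needs to be only as large as the remainder in (1), which is much smaller than the standard error.

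**Lemma 2.** *For every $T$, the sensitivity of $V_m$ is at most $C_aKm^{-a}$, where $C_a=8/(1-(2/3)^{1-a})$.*

*Proof.* Let $s_m$ be the sensitivity of $mV_m$. Then $s_1\le8K$. Replacing one entry affects only one child, and it changes the clipped term in $mV_m$ by at most $8Km^{1-a}$. Thus
$$s_m\le\max\{s_{m'},s_{m''}\}+8Km^{1-a}.$$
Since $m',m''\le2m/3$, induction gives $s_m\le C_aKm^{1-a}$. ∎

Given an integer $1\le k\le n$, split the sample into consecutive blocks $B_1,\dots,B_k$ of sizes $n_j\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$. We release

$$
M_n=\sum_{j=1}^k\frac{n_j}nV_{n_j}(B_j)+\frac\Delta\varepsilon W,\qquad
\Delta=\frac{C_aK\lceil n/k\rceil^{1-a}}n. \tag{6}
$$

By Lemma 2 the sum has sensitivity at most $\Delta$. A shift of that size changes the noise density by a factor of at most $e^\varepsilon$ [18]. Hence $M_n$ is $\varepsilon$-private for every $T$, whether or not any statistical assumption holds.

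The mechanism makes $2n-k$ calls to $T$, and each observation enters at most $\lceil\log_2n\rceil+1$ of them. If $T$ is randomized, we use an independent seed for each call, and all results below remain valid.

## 3 Efficient Private Estimation

### 3.1 The threshold for free privacy

Our main result characterizes the privacy levels at which (2) can be guaranteed.

**Theorem 1.** *Let $r$ satisfy Assumption A, and let $\varepsilon_n\in(0,1]$ with $\varepsilon_nn\to\infty$. The following are equivalent.*

*(a) $r_{\lceil\varepsilon_nn\rceil}^2=o(\varepsilon_n)$.*

*(b) For every estimator $T$ there are $\varepsilon_n$-private estimators $M_n$ that satisfy (2) at every $P$ where $T$ is asymptotically linear with rate $r$.*

*Under (a), one may use the mechanism (6) with parameters depending only on $r$, $n$, and $\varepsilon_n$. At every such $P$ it satisfies*
$$
\mathbb E\Big\|M_n-\theta-\frac1n\sum_{i=1}^n\varphi(X_i)\Big\|=o(n^{-1/2}).
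$$

See Appendix B.1 for the proof. The last conclusion holds even when $T_n$ is not integrable. For $r_m=m^{-\gamma}$ the threshold is $\varepsilon_n\gg n^{-2\gamma/(1+2\gamma)}$, and for $r_m=1/(4+\log m)$ it is $\varepsilon_n\gg1/\log^2n$.

**Example 1 (Debiased machine learning).** Chernozhukov et al. [10, Theorem 3.1] establish (1) for cross-fitted estimators, with $\sqrt m\,R_m=O_P(s_m)$ for a sequence $s_m\to0$ fixed by the model. Their influence functions have a moment of order greater than two, so (3) holds with a common rate. Theorem 1 gives an $\varepsilon$-private estimator with the same limit law for every fixed $\varepsilon$. The nuisance functions may be fitted by arbitrary non-private learners that meet the conditions of [10].

**Example 2 (Instrumental variables).** The just-identified instrumental variables estimator is a ratio of sample moments and has no mean under nondegenerate Gaussian data. If the instrument is relevant and the data have all moments, then $R_m=O_P(1/m)$, and (3) holds with $r_m=m^{-\gamma}$ for every $\gamma\in(0,1/2)$. Privacy is therefore free whenever $\varepsilon_n\ge n^{-1/2+\kappa}$ for some $\kappa>0$.

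### 3.2 Estimation without a rate

When no common rate is available, the cost of privacy can still be made as small as we wish.

**Theorem 2.** *Let $\varepsilon_n,\zeta_n>0$ satisfy $\inf_n\varepsilon_n\zeta_n>0$. Let $M_n$ be the $\varepsilon_n$-private mechanism (6) with $k=1$, $a=3/4$, and $K=\varepsilon_n\zeta_nn^{1/4}/C_{3/4}$. At every $P$ where $T$ is asymptotically linear,*
$$
\mathbb P\Big(M_n=T_n+\frac{\zeta_n}{\sqrt n}W\Big)\to1.
$$

We prove this in Appendix B.2. For fixed $\varepsilon$ and $\zeta$, the limit law is that of $T_n$ convolved with the law of $\zeta W$. If $\varepsilon_n\to\infty$, however slowly, the choice $\zeta_n=1/\varepsilon_n$ gives (2) for all asymptotically linear estimators.

Because the added noise has a known law, exact inference follows. Let $d=1$ and $Z\sim N(0,1)$, and let $t_\alpha(\sigma)$ be the $(1-\alpha)$-quantile of $|\sigma Z+\zeta W|$.

**Corollary 1.** *Fix $\varepsilon,\zeta>0$ in Theorem 2. There is an $\varepsilon$-private statistic $\hat\sigma_n$ such that the $2\varepsilon$-private interval $M_n\pm t_\alpha(\hat\sigma_n)/\sqrt n$ has limiting coverage $1-\alpha$ for $\theta$ wherever $T$ is asymptotically linear.*

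*Proof.* Let $\sigma^2=\mathbb E\varphi^2$. Form $\ell=\lfloor n/(2m)\rfloor$ pairs of disjoint blocks $(B_j,B_j')$, each block of size $m=\lfloor\sqrt n\rfloor$. The variables $D_j=\sqrt{m/2}\,(T_m(B_j)-T_m(B_j'))$ are i.i.d. and converge in law to $N(0,\sigma^2)$. Let $H_n$ be the average of $e^{-D_j^2/2}$ plus independent Laplace noise of scale $1/(\ell\varepsilon)$. Then $H_n$ is $\varepsilon$-private and tends to $(1+\sigma^2)^{-1/2}$ in probability. Hence $\hat\sigma_n^2=(H_n^{-2}-1)_+$ is consistent. The claim follows from Theorem 2, the continuity of $t_\alpha$, and Slutsky's lemma. ∎

### 3.3 Extension to asymptotically normal estimators

If we wish only to reproduce the limit law, linearity is unnecessary.

**Theorem 3.** *Fix $\varepsilon>0$ and a rate $r$. The parameters in (6) can be chosen, depending only on $r$ and $n$, so that the following holds. If the Prokhorov distance between the law of $\sqrt m(T_m-\theta)$ under $P$ and $N(0,\Sigma)$ is $O(r_m)$, then $\sqrt n(M_n-\theta)\Rightarrow N(0,\Sigma)$ under $P$.*

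The proof is in Appendix B.3. Compared with [24], this result drops the conditions on bias, moments, and range. It asks instead for some rate, however slow, in the normal approximation.

## 4 Failure of the Private Central Limit Theorem

The sample mean already shows that the preceding results cannot be improved. Write $\mu(P)$ and $\sigma^2(P)$ for the mean and variance of a law on $\mathbb R$, and consider the property

$$
\sqrt n\,(M_n-\mu(P))\Rightarrow N(0,\sigma^2(P))\quad\text{under }P. \tag{7}
$$

**Theorem 4.** *Let $M_n$ be $(\varepsilon_n,\delta_n)$-private, with $\varepsilon_n>0$ and $\delta_n=o(\min\{\varepsilon_n,1\})$. Suppose that (7) holds for every finitely supported $P$.*

*(a) If $\varepsilon_n\not\to\infty$, there is a $P$ with finite variance under which $\sqrt n(M_n-\mu(P))$ is not bounded in probability.*

*(b) Let $r$ satisfy Assumption A, let $\varepsilon_n\le1$ with $\varepsilon_nn\to\infty$, and suppose that (4) fails. Then (7) fails at some $P$ where the sample mean is asymptotically linear with rate $r$.*

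We defer the proof to Appendix C. It first shows that efficiency forces $M_n$ to agree with the sample mean with probability tending to one. Privacy then prevents $M_n$ from reacting to $O(1/\varepsilon_n)$ altered observations. Such observations can move the mean by a multiple of $n^{-1/2}$ while adding very little variance.

Together, Theorems 2 and 4(a) show that $\varepsilon_n$-privacy is free for all asymptotically linear estimators, with no rate assumed, if and only if $\varepsilon_n\to\infty$. Part (a) also shows that the rate in Theorem 3 cannot be dropped.

## 5 General Results

We now state the finite-sample bounds behind Section 3. Let $\psi:\mathcal X\to\mathbb R^d$ be any function, and write $L_m=m^{-1}\sum_{i\le m}\psi(X_i)$. The function $\psi$ appears only in the analysis. For $a\in(0,1)$ and $K>0$, define

$$
p_m=\mathbb P\big(\|T_m-L_m\|>Km^{-a}\big)+m\,\mathbb P\big(\|\psi(X_1)\|>Km^{1-a}/3\big), \tag{8}
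$$

and let $\tau(t)=\mathbb E[\|\psi(X_1)\|;\|\psi(X_1)\|>t]$.

**Theorem 5.** *There are constants $p_*\in(0,1)$ and $C<\infty$, depending only on $a$, with the following property. If $p_m\le p_*$ for all $m\le n$, then*

$$
\mathbb P(V_n\ne T_n)\le C\max_{m\le n}\,(m/n)^{1/8}p_m \tag{9}
$$

*and*

$$
\mathbb E\|V_n-L_n\|\le2Kn^{-a}+\tau(Kn^{1-a}). \tag{10}
$$

See Appendix A.1 for the proof. The hypothesis allows $T$ to return arbitrary values at a constant fraction of the nodes, and these failures may be dependent along each branch. A union bound over the tree is therefore unavailable. We show instead that a high moment of the error contracts from one level to the next.

The resulting private estimator has optimal error over this class.

**Theorem 6.** *Let $\varepsilon\in(0,1]$ and $n\ge d/\varepsilon$. There are constants $c,C>0$, depending only on $a$, such that the following hold.*

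*(a) If $\sup_mp_m\le p_*$, the mechanism (6) with $k=\lceil d/\varepsilon\rceil$ satisfies*
$$\mathbb E\|M_n-L_n\|\le CK\Big(\frac d{\varepsilon n}\Big)^a.$$

*(b) There is an estimator $T$ such that, for every $\varepsilon$-private $M$, some distribution $P$ and some constant function $\psi$ satisfy $\sup_mp_m\le p_*$ and*
$$\mathbb P\Big(\|M-L_n\|\ge cK\Big(\frac d{\varepsilon n}\Big)^a\Big)\ge\frac12.$$

We prove this in Appendix A.2. Since $\psi$ is constant in part (b), the remainder alone can force the stated cost. Taking $\psi\equiv\theta$ in part (a) also covers estimators with nonstandard polynomial rates, with no logarithmic loss.

## 6 Conclusion

Asymptotic linearity, with any common rate, is enough to make differential privacy free at every fixed level. Condition (4) describes exactly how quickly that level may decrease. Without a rate, exact efficiency can fail even for the mean, although the loss can be made arbitrarily small.

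Several questions remain. Our threshold is sharp over all estimators with a given rate, and particular problems can admit smaller privacy levels through their structure. Our constants deteriorate as $a\uparrow1$, so the results do not settle the endpoint $a=1$. Finally, the constants are not tuned for small samples, and it would be useful to choose the clipping radii privately from the data.

## A Proofs of the General Results

### A.1 Proof of Theorem 5

We compare $mV_m$ with a truncated sum. Let $c_m=Km^{1-a}$, and define

$$
G_m(x)=\sum_{i=1}^m\psi(x_i)\mathbf 1\{\|\psi(x_i)\|\le c_m\},\qquad
U_m(x)=\Big(\frac{\|mV_m(x)-G_m(x)\|}{c_m}-1\Big)_+ .
$$

For a sample $X$ of size $m$, let

$$I=\mathbf 1\{\|T_m-L_m\|>Km^{-a}\},\qquad N=\#\{i\le m:\|\psi(X_i)\|>c_m/3\},$$

so that $p_m=\mathbb E[I+N]$. For $m\ge2$, put

$$\alpha=(m'/m)^{1-a}U_{m'}(X'),\qquad \beta=(m''/m)^{1-a}U_{m''}(X''),$$

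and for $m=1$ put $\alpha=\beta=0$. The variables $\alpha$ and $\beta$ are independent, because they depend on disjoint parts of the sample.

The next lemma gives a recursion of the type studied by Derrida and Retaux [12], with an added term that may depend on both children.

**Lemma 3.** *We have*
$$
U_m\le(\alpha+\beta-1)_++7(I+N). \tag{11}
$$
*Moreover, $V_m=T_m$ whenever $I+N=0$ and $\alpha+\beta\le1$.*

*Proof.* For $m\ge2$, the thresholds $c_{m'}$ and $c_{m''}$ lie in $[c_m/3,c_m]$. Hence
$$\|G_m(X)-G_{m'}(X')-G_{m''}(X'')\|\le c_mN.$$
The definitions of $U_{m'}$ and $U_{m''}$ and the triangle inequality then give
$$
\|mA_m-G_m\|\le c_m(\alpha+\beta+2+N). \tag{12}
$$
This also holds for $m=1$, since $A_1=0$ and $\|G_1\|\le c_1$.

Suppose first that $I+N=0$. Then $G_m=mL_m$ and $\|mT_m-G_m\|\le c_m$. By (12), $m\|T_m-A_m\|\le c_m(\alpha+\beta+3)$. Since $\|v-\Pi_\rho(v)\|=(\|v\|-\rho)_+$, the definition (5) yields
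$$m\|V_m-T_m\|\le c_m(\alpha+\beta-1)_+.$$
This proves the second claim, and also (11) in this case.

Suppose now that $I+N\ge1$. We always have $m\|V_m-A_m\|\le4c_m$, so (12) gives
$$U_m\le\alpha+\beta+5+N\le(\alpha+\beta-1)_++6+N.$$
As $6+N\le7(I+N)$, the bound (11) follows. ∎

We next turn (11) into a contraction. Let $q=\lceil2/(1-a)\rceil$ and $y_m=\mathbb EU_m^q$. Write $y_m^*=\max\{y_{m'},y_{m''}\}$, with $y_1^*=0$.

If $\min\{\alpha,\beta\}\le1$, then $(\alpha+\beta-1)_+\le\max\{\alpha,\beta\}$. Otherwise $(\alpha-1)(\beta-1)\ge0$, so $\alpha+\beta-1\le\alpha\beta$. In either case,
$$(\alpha+\beta-1)_+^q\le\alpha^q+\beta^q+\alpha^q\beta^q.$$
Suppose that $y_m^*\le1$, and for $m\ge2$ let $t=m'/m\in[1/3,1/2]$. Independence and the inequality $q(1-a)\ge2$ give

$$
\mathbb E(\alpha+\beta-1)_+^q\le\big(t^2+(1-t)^2+t^2(1-t)^2\big)y_m^*\le\Big(\frac59+\frac1{16}\Big)y_m^*\le\frac58y_m^*.
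$$

The variable $N$ is binomial with mean at most $p_m\le1$. Its $j$th factorial moment is at most $(\mathbb EN)^j\le\mathbb EN$. Expanding $N^q$ in falling factorials, whose coefficients sum to at most $q^q$, gives $\mathbb EN^q\le q^q\,\mathbb EN$. Therefore $\mathbb E(I+N)^q\le(2q)^qp_m$.

By convexity, there is a constant $B_q$ such that $(u+v)^q\le\frac65u^q+B_qv^q$ for all $u,v\ge0$. Applying this to (11), we obtain a constant $B\ge1$, depending only on $a$, such that

$$
y_m\le\tfrac34y_m^*+Bp_m\qquad\text{whenever }y_m^*\le1\text{ and }p_m\le1. \tag{13}
$$

Take $p_*=1/(4B)$. Induction on $m$ shows that $y_m\le1$ for all $m\le n$, so (13) applies at every such $m$.

To prove (10), note that $\mathbb EU_n\le1$. Thus $\mathbb E\|V_n-G_n/n\|\le2Kn^{-a}$, while $\mathbb E\|G_n/n-L_n\|\le\tau(c_n)$.

To prove (9), let $\Lambda=\max_{m\le n}m^{1/8}p_m$. Since $m',m''\ge m/3$ and $\frac34\cdot3^{1/8}\le\frac78$, a second induction using (13) gives $m^{1/8}y_m\le8B\Lambda$ for all $m\le n$. By Lemma 3 and Markov's inequality,

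$$
\mathbb P(V_n\ne T_n)\le p_n+\mathbb P(\alpha>\tfrac12)+\mathbb P(\beta>\tfrac12)\le p_n+2^{q+1}y_n^*\le Cn^{-1/8}\Lambda,
$$

where $\alpha$ and $\beta$ now refer to the root. ∎

### A.2 Proof of Theorem 6

We first record a bound for general $k$. Let $m=\lceil n/k\rceil$, and suppose that $p_\ell\le p_*$ for all $\ell\le m$. The block sizes lie in $[m/2,m]$, and $m/n\le2/k$. Applying (10) to each block and using $\mathbb E\|W\|=d$, we find

$$
\mathbb E\|M_n-L_n\|\le\Big(4+\frac{2C_ad}{k\varepsilon}\Big)Km^{-a}+\tau(Km^{1-a}/2). \tag{14}
$$

**Upper bound.** By hypothesis, $\mathbb P(\|\psi\|>c_\ell/3)\le1/\ell$ for every $\ell$. Hence

$$
\tau(c_m/2)\le\tau(c_m/3)\le\sum_{j\ge0}\frac{c_{2^{j+1}m}}{3\cdot2^jm}\le\frac{Km^{-a}}{1-2^{-a}}.
$$

For $k=\lceil d/\varepsilon\rceil$ we have $d/(k\varepsilon)\le1$ and $m\ge\varepsilon n/(2d)$. Part (a) now follows from (14).

**Lower bound.** Let $\mathcal X=\mathbb R^d$, and let $T_m$ return the first nonzero observation, or $0$ if there is none. Choose $c_0\in(0,1/3]$ with $\exp(-c_0^{-1/a})\le p_*$, and set
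$$\pi=\frac d{4\varepsilon n},\qquad h=c_0K\pi^a.$$
For $\|v\|\le1$, let $P_v=(1-\pi)\delta_0+\pi\delta_{hv}$ and $\psi\equiv hv$, where $\delta_x$ is the point mass at $x$.

The second term in (8) vanishes because $h\le K/3$. The event in the first term requires both that all observations are zero and that $h>Km^{-a}$. The latter means $\pi m>c_0^{-1/a}$, in which case $(1-\pi)^m\le p_*$. Thus $\sup_mp_m\le p_*$.

By a volume comparison, the unit ball contains at least $4^d$ points at mutual distance at least $1/4$. For these points $v$, the open balls $E_v$ of radius $h/8$ about $hv$ are disjoint. One of them therefore satisfies $\mathbb P(M(0,\dots,0)\in E_v)\le4^{-d}$. A sample $X$ from $P_v$ differs from the zero sample in at most $H\sim\mathrm{Bin}(n,\pi)$ entries. Since $e^\varepsilon-1\le2\varepsilon$, privacy gives

$$
\mathbb P(M(X)\in E_v)\le4^{-d}\,\mathbb Ee^{\varepsilon H}\le4^{-d}e^{2\varepsilon n\pi}=(\sqrt e/4)^d<\tfrac12.
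$$

As $L_n=hv$, this proves part (b). ∎

## B Proofs of the Efficiency Results

We begin with a lemma that verifies the hypothesis of Theorem 5. Suppose that $T$ is asymptotically linear at $P$ with rate $r$. Let $\psi=\theta+\varphi$ and $a=\frac12+\gamma$, and define

$$
\omega(\lambda)=\sup_{\ell\ge1}\Big[\mathbb P\big(\sqrt\ell\,\|R_\ell\|>\lambda r_\ell\big)+\ell\,\mathbb P\big(\|\psi\|>\lambda r_\ell\sqrt\ell\big)\Big].
$$

**Lemma 4.** *We have $\omega(\lambda)\to0$ as $\lambda\to\infty$. If $K=4\lambda m^\gamma r_m$, then $p_\ell\le\omega(\lambda)$ for all $\ell\le m$.*

*Proof.* By (3), the variables $\sqrt\ell\,\|R_\ell\|/r_\ell$ form a tight sequence. So do the variables $\max_{i\le\ell}\|\psi(X_i)\|/(r_\ell\sqrt\ell)$, because $r_\ell\sqrt\ell\ge r_1$. The first claim now follows from the inequality
$$\ell\,\mathbb P(\|\psi\|>t)\le-\log\mathbb P\Big(\max_{i\le\ell}\|\psi(X_i)\|\le t\Big).$$
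For $\ell\le m$, Assumption A gives $K\ge4\lambda\ell^\gamma r_\ell$. Hence $K\ell^{-a}\ge\lambda r_\ell/\sqrt\ell$ and $K\ell^{1-a}/3\ge\lambda r_\ell\sqrt\ell$, which proves the second claim. ∎

### B.1 Proof of Theorem 1

Assume (a). Let $m_n=\lceil\varepsilon_nn\rceil$ and $\lambda_n=(\varepsilon_n/r_{m_n}^2)^{1/4}$, so that $\lambda_n\to\infty$. We use (6) with

$$a=\tfrac12+\gamma,\qquad k=\lceil1/\varepsilon_n\rceil,\qquad K=4\lambda_nm_n^\gamma r_{m_n}.$$

For the finitely many $n$ with $k>n$, we output zero. The block size $m=\lceil n/k\rceil$ lies in $[m_n/2,m_n]$. For large $n$ we have $\omega(\lambda_n)\le p_*$, so Lemma 4 allows us to apply (14).

Put $t=\lambda_nr_{m_n}\sqrt{m_n}$. Then $Km^{-a}\le8t/m_n$ and $Km^{1-a}/2\ge t$. For $\ell=4^jm_n$, monotonicity of $r$ gives $2^jt\ge\lambda_nr_\ell\sqrt\ell$, and so $\mathbb P(\|\psi\|>2^jt)\le1/\ell$. Consequently,
$$\tau(t)\le\sum_{j\ge0}\frac{2^{j+1}t}{4^jm_n}=\frac{4t}{m_n}.$$
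Since $k\varepsilon_n\ge1$, the bound (14) becomes

$$
\sqrt n\,\mathbb E\|M_n-L_n\|\le(36+16C_ad)\frac{\sqrt n\,t}{m_n}\le(36+16C_ad)\frac{\lambda_nr_{m_n}}{\sqrt{\varepsilon_n}}=\frac{36+16C_ad}{\lambda_n}\to0.
$$

As $T_n-L_n=R_n=o_P(n^{-1/2})$, this proves (b) and the final assertion.

Conversely, apply (b) to the sample mean on $\mathbb R$. The resulting estimators satisfy (7) wherever the sample mean has rate $r$, which includes every finitely supported law. Theorem 4(b) then implies (a). ∎

### B.2 Proof of Theorem 2

With the stated parameters, $\Delta/\varepsilon_n=\zeta_n/\sqrt n$. It therefore suffices to show that $\mathbb P(V_n\ne T_n)\to0$. By Lemma 1, $T$ has a rate $r$ at $P$ with $\gamma=1/4$. We may write $K=4\lambda_nn^{1/4}r_n$, where
$$\lambda_n=\frac{\varepsilon_n\zeta_n}{4C_{3/4}r_n}\to\infty.$$
For large $n$, Lemma 4 and (9) give $\mathbb P(V_n\ne T_n)\le C\omega(\lambda_n)\to0$. ∎

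### B.3 Proof of Theorem 3

Let $\eta_n=r_{\lceil\sqrt n\rceil}$. Choose $k=k_n\to\infty$ with $k=O(\log n)$ and $k\eta_n\to0$. We use (6) with $a=3/4$ and $K=(km)^{1/4}$, where $m=\lceil n/k\rceil$. Then $\sqrt n\,\Delta=O(k^{-1/4})$, so the noise is $o_P(n^{-1/2})$.

We apply Theorem 5 with $\psi\equiv\theta$. Write $Z_\ell=\sqrt\ell(T_\ell-\theta)$, and let $Z\sim N(0,\Sigma)$. For large $n$ the second term in (8) vanishes, and for all $\ell\le m$,
$$p_\ell\le\mathbb P(\|Z_\ell\|>k^{1/4}).$$
By tightness, these probabilities are eventually all at most $p_*$. For $\sqrt n\le\ell\le m$, the Prokhorov bound further gives $p_\ell\le\mathbb P(\|Z\|>k^{1/4}-1)+O(\eta_n)$. We split the maximum in (9) at $\ell=\sqrt n$ and take a union bound over the blocks. The probability that $V_{n_j}(B_j)\ne T_{n_j}(B_j)$ for some $j$ is then at most

$$
Ck\Big[(2k/\sqrt n)^{1/8}+\mathbb P(\|Z\|>k^{1/4}-1)+O(\eta_n)\Big]\to0.
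$$

It follows that
$$\sqrt n(M_n-\theta)=\sum_{j=1}^k\sqrt{n_j/n}\;Z^{(j)}+o_P(1),$$
where the $Z^{(j)}=\sqrt{n_j}(T_{n_j}(B_j)-\theta)$ are independent.

By Strassen's theorem [4, Section 6], two laws at Prokhorov distance less than $\eta$ admit a coupling whose components differ by more than $\eta$ with probability at most $\eta$. We may therefore couple the $Z^{(j)}$ with independent copies of $Z$ so that all differences are $O(\eta_n)$, except on an event of probability $O(k\eta_n)$. Outside this event, the weighted sum changes by $O(\sqrt k\,\eta_n)=o(1)$. The weighted sum of the Gaussian copies has law exactly $N(0,\Sigma)$. ∎

## C Proof of Theorem 4

We first show that efficiency forces agreement with the sample mean $\bar X_n$. We then perturb the distribution by a rare atom, and finally use Baire's theorem to obtain one distribution at which the estimator fails infinitely often.

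### C.1 Efficiency forces agreement with the sample mean

For a finitely supported law $Q$, let $Q_s(dx)\propto e^{sx}Q(dx)$, with mean $\mu_s$ and variance $\sigma_s^2$. The next lemma is a form of the classical almost-everywhere efficiency theorem [26, Ch. 8]. We give a direct proof, using the integration by parts behind the van Trees inequality [17].

**Lemma 5.** *Suppose that (7) holds for all finitely supported laws. For every finitely supported $Q$, every $s_0>0$, and every infinite $\mathcal N\subset\mathbb N$, there are $|s|<s_0$ and a subsequence of $\mathcal N$ along which $\sqrt n(M_n-\bar X_n)\to0$ in $Q_s$-probability.*

*Proof.* Let $f$ be a continuously differentiable probability density with compact support in $(-s_0,s_0)$. Put
$$Y_n=\sqrt n(M_n-\mu_s),\qquad Z_n=\sqrt n(\bar X_n-\mu_s),\qquad g_u(y)=u\tanh(y/u).$$
The score of $Q_s^n$ is $\sqrt nZ_n$, and $d\mu_s/ds=\sigma_s^2$. Therefore

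$$
\frac d{ds}\mathbb E_sg_u(Y_n)=\sqrt n\,\Big(\mathbb E_s[g_u(Y_n)Z_n]-\sigma_s^2\,\mathbb E_sg_u'(Y_n)\Big).
$$

Integration by parts shows that the integral of the left side against $f$ is at most $u\int|f'|$ in absolute value. Since $\mathbb E_sZ_n^2=\sigma_s^2$, for fixed $u$ we obtain

$$
\int\mathbb E_s\big(g_u(Y_n)-Z_n\big)^2f(s)\,ds=\int\mathbb E_s\big[g_u(Y_n)^2-2\sigma_s^2g_u'(Y_n)+\sigma_s^2\big]f(s)\,ds+O(n^{-1/2}).
$$

As $n\to\infty$, property (7) and bounded convergence allow us to replace $Y_n$ on the right by an $N(0,\sigma_s^2)$ variable. The resulting integral tends to zero as $u\to\infty$, by dominated convergence.

When $s$ is drawn from $f$, the sequence $Y_n$ is tight. Also, $g_u(y)\to y$ uniformly on compact sets. Hence $Y_n-Z_n\to0$ in probability under the mixture, that is,
$$\int\mathbb E_s\min\{1,|Y_n-Z_n|\}\,f(s)\,ds\to0.$$
Along a subsequence of $\mathcal N$, the expectation tends to zero for almost every $s$ with $f(s)>0$. Since $Y_n-Z_n=\sqrt n(M_n-\bar X_n)$, the lemma follows. ∎

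### C.2 A private estimator ignores a rare atom

**Lemma 6.** *Let $Q$ be finitely supported, and let $Q^{(n)}$ be the mixture that draws from $Q$ with probability $1-\pi_n$ and equals $x_n$ with probability $\pi_n$. Suppose that along some subsequence $\sqrt n(M_n-\bar X_n)\to0$ in $Q$-probability, $\delta_n=o(\varepsilon_n)$, and*
$$
\varepsilon_nn\pi_n\le B,\qquad\liminf_n\sqrt n\,\pi_n(x_n-\mu(Q))\ge D \tag{15}
$$
*for constants $B,D>0$. Then for all large $n$ in the subsequence,*
$$\mathbb P_{Q^{(n)}}\big(\sqrt n(M_n-\mu(Q^{(n)}))<-D/2\big)>\tfrac12.$$

*Proof.* Draw $X\sim Q^n$, with mean $\bar X_n$. Form $\tilde X$ by replacing each entry by $x_n$ independently with probability $\pi_n$, so that $\tilde X$ is a sample from $Q^{(n)}$. By Markov's inequality, more than $t/\varepsilon_n$ entries are replaced with probability at most $B/t$.

If two samples $x,\tilde x$ differ in at most $h$ entries, iterating the definition of privacy (see [16]) gives
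$$\mathbb P(M_n(\tilde x)\in E)\le e^{\varepsilon_nh}\big(\mathbb P(M_n(x)\in E)+h\delta_n\big).$$
We apply this conditionally on $(X,\tilde X)$, with $h=t/\varepsilon_n$ and $E=\{y:\sqrt n|y-\bar X_n|>\eta\}$. Averaging gives

$$
\mathbb P\big(\sqrt n|M_n(\tilde X)-\bar X_n|>\eta\big)\le\frac Bt+e^t\Big(\mathbb P\big(\sqrt n|M_n(X)-\bar X_n|>\eta\big)+\frac{t\delta_n}{\varepsilon_n}\Big).
$$

Letting $n\to\infty$ and then $t\to\infty$ shows that $M_n(\tilde X)-\bar X_n=o_P(n^{-1/2})$. Thus

$$
\sqrt n\big(M_n(\tilde X)-\mu(Q^{(n)})\big)=\sqrt n(\bar X_n-\mu(Q))-\sqrt n\,\pi_n(x_n-\mu(Q))+o_P(1).
$$

By (15) and the central limit theorem, the limit inferior of the probability in the lemma is at least $\mathbb P(N(0,\sigma^2(Q))<D/4)>1/2$. ∎

### C.3 Construction of a fixed distribution

Let $\mathcal D$ be the set of countably supported laws on $\mathbb R$ with finite variance, equipped with the metric
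$$\operatorname{dist}(P,Q)=\sum_x(1+x^2)\,|P\{x\}-Q\{x\}|.$$
It is a closed subset of a weighted $\ell^1$ space, and hence complete. For $j\in\mathbb N$ and $D>0$, define

$$
\mathcal U_{j,D}=\Big\{P\in\mathcal D:\ \mathbb P_P\big(\sqrt n(M_n-\mu(P))<-D/2\big)>\tfrac12\ \text{ for some }n\ge j\Big\}.
$$

Convergence in $\mathcal D$ implies convergence of the mean. For fixed $n$, it also implies convergence in total variation of the law of $M_n$. The displayed probability is therefore lower semicontinuous in $P$, and $\mathcal U_{j,D}$ is open.

**Proof of part (a).** There are $\varepsilon<\infty$ and an infinite set $\mathcal N$ on which $M_n$ is $(\varepsilon,\delta_n)$-private, with $\delta_n\to0$. We may thus take $\varepsilon_n=\varepsilon$ on $\mathcal N$.

Finitely supported laws are dense in $\mathcal D$, and their tilts depend continuously on $s$. By Lemma 5, every nonempty open subset of $\mathcal D$ contains a finitely supported $Q$ under which $\sqrt n(M_n-\bar X_n)\to0$ along a subsequence of $\mathcal N$.

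Given $D,\lambda>0$, take $\pi_n=\lambda/n$ and $x_n=D\sqrt n/\lambda$. Then (15) holds with $B=\varepsilon\lambda$, and
$$\limsup_n\operatorname{dist}(Q^{(n)},Q)\le D^2/\lambda.$$
We choose $\lambda$ large, and then $n$ large in the subsequence. The law $Q^{(n)}$ lies in the given open set, and by Lemma 6 it lies in $\mathcal U_{j,D}$. Hence each $\mathcal U_{j,D}$ is dense.

By Baire's theorem, some $P$ belongs to $\mathcal U_{j,D}$ for all $j,D\in\mathbb N$. Under this $P$, the sequence $\sqrt n(M_n-\mu(P))$ is not bounded in probability.

**Proof of part (b).** Let $b_\ell=r_\ell\sqrt\ell$, which increases to infinity by Assumption A. We work in the nonempty closed subset
$$\mathcal D_r=\{P\in\mathcal D:\ P(|X|>b_\ell)\le1/\ell\ \text{ for all }\ell\}.$$
For positive integers $u$ and $m$ we have $b_{um}\le\sqrt u\,b_m$. Every $P\in\mathcal D_r$ therefore satisfies
$$\mathbb P\Big(\max_{i\le m}|X_i|>\sqrt u\,b_m\Big)\le1/u.$$
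Thus the sample mean, whose remainder is zero, has rate $r$ throughout $\mathcal D_r$.

Call a law *strict* if it is finitely supported and satisfies every constraint defining $\mathcal D_r$ with strict inequality. Strict laws are dense in $\mathcal D_r$: move the mass outside a large finite set to the origin, and then mix in a little more mass at the origin. For a strict law, only finitely many constraints have a nonzero left side, so sufficiently small tilts remain strict.

Let $m_n=\lceil\varepsilon_nn\rceil$. Since (4) fails, there are $D>0$ and an infinite set $\mathcal N$ on which $r_{m_n}^2\ge D^2\varepsilon_n$. By Lemma 5, every nonempty relatively open subset of $\mathcal D_r$ contains a strict $Q$ under which $\sqrt n(M_n-\bar X_n)\to0$ along a subsequence of $\mathcal N$.

Take $\pi_n=1/m_n$ and $x_n=b_{m_n}$. Then $\varepsilon_nn\pi_n\le1$. Because $x_n\to\infty$ and $m_n/(\varepsilon_nn)\to1$, we also have
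$$\sqrt n\,\pi_n(x_n-\mu(Q))=(1+o(1))\,r_{m_n}/\sqrt{\varepsilon_n}.$$
Hence (15) holds. Moreover, $\operatorname{dist}(Q^{(n)},Q)\le r_{m_n}^2+O(1/m_n)\to0$.

It remains to check that $Q^{(n)}\in\mathcal D_r$ for large $n$. Choose $\ell_0$ so that $Q$ is supported in $[-b_{\ell_0},b_{\ell_0}]$. For $\ell<\ell_0$, the constraints eventually hold because $Q$ is strict and $\pi_n\to0$. For $\ell_0\le\ell<m_n$, the mass outside $[-b_\ell,b_\ell]$ is at most $1/m_n\le1/\ell$. For $\ell\ge m_n$, this mass is zero.

Lemma 6 now shows that $\mathcal U_{j,D}\cap\mathcal D_r$ is dense in $\mathcal D_r$ for every $j$. By Baire's theorem, some $P\in\mathcal D_r$ lies in all of these sets. Under this $P$, the event $\sqrt n(M_n-\mu(P))<-D/2$ has probability greater than $1/2$ infinitely often. This contradicts (7), because $\mathbb P(N(0,\sigma^2(P))\le-D/2)<1/2$. ∎
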